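# A Short Proof of Hodge Spectral Concentration in Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear simplicial networks with symmetric, depth-shared weights concentrate their features in the harmonic space, the top gradient eigenspace or the top curl eigenspace. Liao et al. (2026) showed that the largest of three endpoint rates decides which, by solving the flow mode by mode. We prove their trichotomy from a single inequality: the growth rate of any feature matrix is at most an average of the three endpoint rates, weighted by the barycentric coordinates of its pair of Hodge Rayleigh quotients. Features that grow at the largest rate must therefore lie at the corresponding vertex. The hypotheses, the limits and the exceptional set of inputs are unchanged. The proof needs no joint eigenbasis, closed-form solution or eigenvalue convexity lemma, and it treats the three regimes at once. The same inequality gives a finite-depth bound that is independent of the spacing of the Hodge frequencies.

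## 1 Introduction

Simplicial neural networks (SNNs) learn from signals on the edges and higher-dimensional faces of a complex, with applications such as trajectory prediction (Roddenberry et al., 2021; Yang et al., 2022). As for graph networks, a basic question is which part of the input survives many layers. On graphs, linear convolutions with symmetric weights generically select either the lowest or the highest frequency (Di Giovanni et al., 2023).

Liao et al. (2026, Thm. 3.6) found that on a simplicial complex there are three outcomes. Their proof, the only one we know of, first describes the entire spectrum of the flow. It diagonalizes the lower and upper Laplacians together, diagonalizes a channel generator for each joint eigenvector, and expands the solution in the resulting basis. A convexity lemma and a case analysis then discard every frequency except one. Yet the theorem mentions only three matrices and two Rayleigh quotients, which suggests relating these objects directly.

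**Contributions.** We write the flow as a mixture of three endpoint generators, with positive semidefinite coefficients that sum to the identity. Taking a trace bounds the growth rate of any feature matrix by an average of the endpoint rates (Prop. 3.2). Applying this bound to the limit of the rescaled flow proves the full trichotomy (Thm. 3.3). The complete proof is in Apps. A.1 and A.2 and uses no result of Liao et al. As by-products, we obtain a finite-depth estimate (Prop. 3.4) and a version for propagation operators that do not commute (App. B).

## 2 Preliminaries

We recall the setting of Liao et al. (2026), and refer to Lim (2020) for background on Hodge Laplacians.

### 2.1 Hodge Laplacians

Fix a finite simplicial complex and a rank $k$, with $k=1$ for edge features. Let $N$ be the number of $k$-faces. Let $B_k$ and $B_{k+1}$ be the boundary matrices, combinatorial or normalized, so that $B_kB_{k+1}=0$.

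**Definition 2.1 (Lower and upper Laplacians).** Set $L^{\mathrm{down}}:=B_k^\top B_k$ and $L^{\mathrm{up}}:=B_{k+1}B_{k+1}^\top$. Their largest eigenvalues are the top gradient frequency $\nu_g$ and the top curl frequency $\nu_c$. Their common kernel is the *harmonic space*, of dimension $\beta_k$.

Both Laplacians are symmetric and positive semidefinite, and

$$L^{\mathrm{down}}L^{\mathrm{up}}=L^{\mathrm{up}}L^{\mathrm{down}}=0. \tag{1}$$

**Assumption 2.2 (Nondegeneracy).** We have $\nu_g>0$, $\nu_c>0$ and $\beta_k>0$.

For $k=1$ these are the standing hypotheses of Liao et al. (2026, Sec. 3.1). We assume them unless stated otherwise.

### 2.2 The Linear Simplicial Flow

Features are matrices $F\in\mathbb R^{N\times d}$, with inner product $\langle F,F'\rangle=\operatorname{Tr}(F^\top F')$ and Frobenius norm $\|F\|$.

**Definition 2.3 (Flow).** Given symmetric weights $W_0,W_1,W_2\in\mathbb R^{d\times d}$, the features evolve by

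$$\dot F=\mathcal MF:=FW_0+L^{\mathrm{down}}FW_1+L^{\mathrm{up}}FW_2 . \tag{2}$$

The map $\mathcal M$ is self-adjoint because the weights and Laplacians are symmetric. We write $\mu_*$ for its largest eigenvalue and $E_*$ for the corresponding eigenspace.

**Definition 2.4 (Rayleigh quotients).** For $F\ne0$, let

$$\mathrm{RQ}_{\mathrm{down}}(F):=\frac{\langle F,L^{\mathrm{down}}F\rangle}{\|F\|^2},\qquad \mathrm{RQ}_{\mathrm{up}}(F):=\frac{\langle F,L^{\mathrm{up}}F\rangle}{\|F\|^2},\qquad R(F):=\frac{\langle F,\mathcal MF\rangle}{\|F\|^2}.$$

We call $R$ the *growth rate*, since $R(F(t))=\frac{d}{dt}\log\|F(t)\|$ along (2).

## 3 A Barycentric View of Spectral Concentration

We attach one matrix acting on channels and one acting on faces to each of the labels $H$ (harmonic), $G$ (gradient) and $C$ (curl). Sums over $S$ run over these three labels.

**Endpoint rates.** The endpoint generators and rates of Liao et al. are

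$$K_H:=W_0,\qquad K_G:=W_0+\nu_gW_1,\qquad K_C:=W_0+\nu_cW_2,\qquad \rho_S:=\lambda_{\max}(K_S).$$

**A partition of the identity.** On faces, we rescale the two Laplacians and assign the remainder of the identity to $H$.

**Definition 3.1 (Barycentric coordinates).** For $F\neq 0$, let

$$A_G:=\frac{L^{\mathrm{down}}}{\nu_g},\qquad A_C:=\frac{L^{\mathrm{up}}}{\nu_c},\qquad A_H:=I-A_G-A_C,\qquad p_S(F):=\frac{\langle F,A_SF\rangle}{\|F\|^2}.$$

By definition,

$$p_H+p_G+p_C=1,\qquad(\mathrm{RQ}_{\mathrm{down}},\mathrm{RQ}_{\mathrm{up}})=(\nu_g\,p_G,\ \nu_c\,p_C). \tag{3}$$

Thus the $p_S$ are the barycentric coordinates of the Rayleigh-quotient pair in the triangle with vertices $(0,0)$, $(\nu_g,0)$ and $(0,\nu_c)$.

**Proposition 3.2 (Growth inequality).** *For every $F\neq0$, the coordinates $p_S(F)$ are nonnegative and*

$$R(F)\le p_H(F)\,\rho_H+p_G(F)\,\rho_G+p_C(F)\,\rho_C. \tag{4}$$

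The inequality comes from taking a trace in the identity $\mathcal MF=\sum_SA_SFK_S$ (proof in App. A.1).

### 3.1 The Three Asymptotic Regimes

An average of three numbers can equal their unique maximum only if it puts all its weight on that maximum. Together with (4), this determines the regime.

**Theorem 3.3 (Spectral concentration trichotomy; Liao et al., 2026).** *Assume that one of $\rho_H,\rho_G,\rho_C$ is strictly larger than the other two. For every $F(0)$ not orthogonal to $E_*$, and hence for almost every $F(0)$, the solution of (2) satisfies, as $t\to\infty$,*

$$(\mathrm{RQ}_{\mathrm{down}},\mathrm{RQ}_{\mathrm{up}})(F(t))\longrightarrow
\begin{cases}
(0,0)&\text{if }\rho_H\text{ is largest (harmonic-dominant)},\\
(\nu_g,0)&\text{if }\rho_G\text{ is largest (gradient-dominant)},\\
(0,\nu_c)&\text{if }\rho_C\text{ is largest (curl-dominant)}.
\end{cases}$$

App. A.2 gives the proof.

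**Consequences.** The proof also shows that $\mu_*=\max_S\rho_S$, with or without ties. Under a tie, it places the limit of the pair in the convex hull of the tied vertices. Negating the weights shows that the smallest eigenvalue of $\mathcal M$ is $\mu_{\min}=\min_S\lambda_{\min}(K_S)$.

The Euler layers $F_{m+1}=F_m+\tau\mathcal MF_m$, with $\tau>0$, have the same regime under the step-size condition $2+\tau(\mu_*+\mu_{\min})>0$ of Liao et al. This condition gives $1+\tau\mu_*>0$, and $|1+\tau\mu|<1+\tau\mu_*$ for every other eigenvalue $\mu$ of $\mathcal M$. Hence $(1+\tau\mu_*)^{-m}F_m$ converges to the projection of $F_0$ onto $E_*$, and App. A.2 applies to this limit.

### 3.2 Analysis at Finite Depth

Because (4) holds for every feature matrix, it also constrains the flow before the limit. Let $\gamma_0\in(0,1]$ be the norm of the projection of $F(0)/\|F(0)\|$ onto $E_*$.

**Proposition 3.4 (Finite-depth bound).** *In the setting of Thm. 3.3, let $\rho_T$ be the largest endpoint rate and let $\Delta>0$ be its margin over the second largest. Then, for all $t>0$,*

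$$1-p_T(F(t))\le\frac{\log(1/\gamma_0)}{\Delta\,t}. \tag{5}$$

*The quotients $\mathrm{RQ}_{\mathrm{down}}$ and $\mathrm{RQ}_{\mathrm{up}}$ differ from their limits by at most $\nu_g$ and $\nu_c$ times this bound, respectively.*

The proof is in App. A.3. Liao et al. (2026, Prop. 3.7) obtain geometric convergence of the linear layers, which is eventually faster on a fixed complex. Their rate depends on the spectral gap of the full propagation operator, which can be small when Hodge frequencies cluster near an endpoint. The bound (5) uses only $\gamma_0$ and the three endpoint rates.

**Remark 3.5 (Other cases).** The rank $k$ plays no role in the argument. Boundary ranks and the case $\beta_k=0$ need only a different partition of the identity (App. B).

## 4 Related Works

The theorem, the endpoint rates and the paired Rayleigh quotients are due to Liao et al. (2026), who build on the graph dichotomy of Di Giovanni et al. (2023). They also show, by expanding in a joint eigenbasis, that the pair lies in the triangle above (their Lem. D.3), but their proof of the trichotomy does not use this. Their endpoint bound (Lem. F.1) at a frequency of the complex is the special case of (4) in which $F=u\psi^\top$, with $u$ a joint eigenvector and $\psi$ a top eigenvector of its channel generator. Proving (4) for all $F$ at once removes the need to reduce to such matrices. The table compares the two arguments.

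| Step in Liao et al. (2026) | Here |
|---|---|
| Joint eigenbasis of the Laplacians (Rem. 2.4) | Not needed |
| Diagonalization of $N$ channel generators and closed-form solution (Sec. 3.1) | Not needed |
| Limit of the pair as an average over dominant modes (Prop. 3.5) | Only the convergence of the rescaled flow to a point of $E_*$ |
| Block spectrum of the vectorized generator (App. F.2) | Not needed |
| Convexity of $\lambda_{\max}$ in the frequency (Lem. F.1) | One trace bound |
| Attainment of the endpoint rates (Lem. F.1) | Kept, as one test matrix |
| Exclusion of modes, regime by regime (App. F.4) | One line, (7), for all regimes |

The ingredients we use are standard. Convergence to the top eigenspace is the principle behind power iteration, which Roth (2024) used to simplify the theory of over-smoothing for a single Kronecker product. Writing matrices whose joint numerical range lies in a simplex as positive semidefinite combinations of its vertices is the easy direction of Fritz et al. (2017, Thm. 4.7); see also Passer et al. (2018). Estimates for the Rayleigh quotient in the power method that need no spectral gap appear in O'Leary et al. (1979) and Kuczyński & Woźniakowski (1992). Prop. 3.4 combines a continuous-time estimate of this kind with (4).

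## 5 Concluding Remarks

The position of the Rayleigh-quotient pair in its triangle limits how fast the features can grow, and a strictly largest endpoint rate is attainable only at its own vertex. This proves the trichotomy of Liao et al. without describing any intermediate frequency.

**Limitations and future work.** Like the original theorem, the argument requires a linear flow with symmetric, depth-shared weights and degree-one filters. We have not revisited the nonlinear estimates of Liao et al. Since (4) concerns one feature matrix at a time, it remains true at each depth when symmetric weights vary with depth. A matching lower bound on the growth rate would extend the trichotomy to that setting.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 3.2

*Nonnegativity.* By (1), $A_GA_C=A_CA_G=0$. Expanding $A_H^2$ therefore gives

$$A_H=A_H^2+(A_G-A_G^2)+(A_C-A_C^2).$$

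The symmetric matrices $A_G$ and $A_C$ have spectra in $[0,1]$, so each term on the right is positive semidefinite. Hence $A_S\succeq0$ and $p_S(F)\ge0$ for all three labels.

*The inequality.* Since $\sum_SA_S=I$, the generator in (2) can be written as

$$\mathcal MF=\sum_SA_SFK_S. \tag{6}$$

Both $F^\top A_SF$ and $\rho_SI-K_S$ are positive semidefinite, so their product has nonnegative trace. Thus

$$\langle F,\mathcal MF\rangle=\sum_S\operatorname{Tr}(F^\top A_SF\,K_S)\le\sum_S\rho_S\operatorname{Tr}(F^\top A_SF).$$

Dividing by $\|F\|^2$ gives (4). ∎

### A.2 Proof of Theorem 3.3

Let $\rho_T$ be the largest endpoint rate, and let $\psi$ be a corresponding eigenvector of $K_T$. According as $T=H$, $G$ or $C$, let $u\neq0$ be a harmonic vector, a top eigenvector of $L^{\mathrm{down}}$, or a top eigenvector of $L^{\mathrm{up}}$. In the last two cases, the other Laplacian annihilates $u$ by (1). So $\mathcal M(u\psi^\top)=u\psi^\top K_T=\rho_T\,u\psi^\top$, and hence $\rho_T\le\mu_*$.

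By the spectral theorem, $e^{-\mu_*t}F(t)=e^{t(\mathcal M-\mu_*)}F(0)$ converges to the orthogonal projection $F_\infty$ of $F(0)$ onto $E_*$. This is nonzero unless $F(0)\in E_*^\perp$, which is a proper subspace and so has measure zero. Applying (4) to $F_\infty$ gives

$$\rho_T\ \le\ \mu_*\ =\ R(F_\infty)\ \le\ \sum_Sp_S(F_\infty)\,\rho_S\ \le\ \rho_T. \tag{7}$$

Equality holds throughout, so $p_S(F_\infty)=0$ whenever $\rho_S<\rho_T$. As the maximum is unique, $p_T(F_\infty)=1$. Each $p_S$ is scale-invariant and continuous away from $0$, so $p_S(F(t))\to p_S(F_\infty)$. The three limits now follow from (3). ∎

### A.3 Proof of Proposition 3.4

The growth rate is nondecreasing along the flow, because Cauchy–Schwarz gives

$$\frac{d}{dt}R(F)=2\,\frac{\|\mathcal MF\|^2\|F\|^2-\langle F,\mathcal MF\rangle^2}{\|F\|^4}\ge0.$$

By (7), $\mu_*=\rho_T$, so the projection of $F(t)$ onto $E_*$ has norm $e^{\rho_Tt}\gamma_0\|F(0)\|$. Therefore

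$$t\,R(F(t))\ \ge\ \int_0^tR(F(s))\,ds\ =\ \log\frac{\|F(t)\|}{\|F(0)\|}\ \ge\ \rho_Tt+\log\gamma_0 .$$

On the other hand, (4) gives $R(F(t))\le\rho_T-\Delta\,\bigl(1-p_T(F(t))\bigr)$. Combining the two proves (5). Every coordinate $p_S(F(t))$ is within $1-p_T(F(t))$ of its limit, so (3) gives the bounds on the two quotients. ∎

## B Extensions to Other Partitions of the Identity

This appendix is not needed for Thm. 3.3. It shows that the proof depends neither on the number of terms in (6) nor on their commuting.

**Proposition B.1 (General partitions).** *Let $A_1,\dots,A_n\succeq0$ sum to $I$, let $K_1,\dots,K_n$ be symmetric, and let $\mathcal MF=\sum_SA_SFK_S$. Suppose that $\lambda_{\max}(K_T)>\lambda_{\max}(K_S)$ for all $S\ne T$, and that $A_Tu=u$ for some $u\ne0$. If $\dot F=\mathcal MF$ and $F(0)$ is not orthogonal to the top eigenspace of $\mathcal M$, then $\langle F,A_SF\rangle/\|F\|^2$ tends to $1$ for $S=T$ and to $0$ otherwise.*

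*Proof.* The trace bound in App. A.1 gives (4) with $n$ terms. Since $\sum_{S\ne T}u^\top A_Su=0$ and each $A_S\succeq0$, we have $A_Su=0$ for $S\ne T$. Hence $\mathcal M(u\psi^\top)=u\psi^\top K_T$ for every $\psi$, and the rest of App. A.2 applies unchanged. ∎

**Boundary ranks.** If exactly one Laplacian vanishes and $\beta_k>0$, omit its term from the partition. Prop. B.1 with $n=2$ gives a dichotomy between the harmonic space and the remaining top frequency, as in Liao et al. (2026, Rem. 3.8).

**No harmonic space.** Suppose that $\beta_k=0$ and $\nu_g,\nu_c>0$. The orthogonal projectors $P_g$ and $P_c$ onto the images of $L^{\mathrm{down}}$ and $L^{\mathrm{up}}$ then sum to $I$. Let $\nu_g^-$ be the smallest positive eigenvalue of $L^{\mathrm{down}}$, and set

$$A_G^+:=\frac{L^{\mathrm{down}}-\nu_g^-P_g}{\nu_g-\nu_g^-},\qquad A_G^-:=P_g-A_G^+,\qquad K_G^+:=W_0+\nu_gW_1,\qquad K_G^-:=W_0+\nu_g^-W_1.$$

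If $\nu_g^-=\nu_g$, take $A_G^\pm:=P_g/2$ instead. In both cases $A_G^\pm\succeq0$ and $L^{\mathrm{down}}=\nu_gA_G^++\nu_g^-A_G^-$. Define $\nu_c^-$, $A_C^\pm$ and $K_C^\pm$ in the same way from $L^{\mathrm{up}}$ and $W_2$. The flow (2) then has the form of Prop. B.1 with four terms.

Suppose one of the four rates is strictly largest. Its family must have distinct endpoint frequencies, so its matrix in the partition fixes the eigenvectors at the winning frequency. The Rayleigh-quotient pair therefore tends to the corresponding point among $(\nu_g,0)$, $(\nu_g^-,0)$, $(0,\nu_c)$ and $(0,\nu_c^-)$. These are the limits in Liao et al. (2026, Prop. G.1).

**Weights that vary over the complex.** Let $k=1$, with Asmp. 2.2 in force. Let $b_v$ and $c_\sigma$ be the columns of $B_1^\top$ and $B_2$, indexed by vertices and triangles. Give each vertex and each triangle its own symmetric weight:

$$\dot F=FW_0+\sum_vb_vb_v^\top FW_v+\sum_\sigma c_\sigma c_\sigma^\top FW_\sigma .$$

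The matrices $b_vb_v^\top$ generally do not commute, so they have no joint eigenbasis in which to decouple the flow. However, $A_H$, the $b_vb_v^\top/\nu_g$ and the $c_\sigma c_\sigma^\top/\nu_c$ still partition the identity, with generators $W_0$, $W_0+\nu_gW_v$ and $W_0+\nu_cW_\sigma$. Also, $A_H$ fixes every harmonic vector. By Prop. B.1, the flow is harmonic-dominant for almost every input whenever $\lambda_{\max}(W_0)$ exceeds every $\lambda_{\max}(W_0+\nu_gW_v)$ and every $\lambda_{\max}(W_0+\nu_cW_\sigma)$.
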